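# Over-the-Air Federated Learning With Normalized Gradients: Sharp Escape Times Under Channel Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When normalized gradients are aggregated over the air, receiver noise is added after the size of every gradient has been erased. We ask how long this noise needs to push a trained model a distance $r$ from its minimizer. For a small step length $\epsilon$ and relative noise amplitude $\nu$, it needs $\exp\big((B+o(1))\,r/(\epsilon\nu^2)\big)$ rounds, and we determine the range of the constant $B$. It never exceeds 2, however deep the minimum is. For a smooth and strongly convex loss with condition number $\kappa$, its smallest possible value is $(1+o(1))\sqrt{8/\ln\kappa}$ when local gradients are parallel to the global one. When they may deviate by an angle $\theta\in(0,\pi/2)$, its smallest possible value is of order $\kappa^{-\sin^2(\theta/2)}$. Both guarantees hold in every dimension. By comparison, scaling gradients by their maximal norm gives $B\le 2/\kappa$ on quadratic losses. The proof uses the geodesic distance to the minimizer, in a metric weighted by the gradient norm, as a Lyapunov function. Explicit Huber ridge losses show that the guarantees are sharp.

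**Index Terms.** Federated learning (FL), over-the-air computation, normalized gradient, escape time, large deviations.

## I. Introduction

Over-the-air computation lets an FL server receive the sum of all local updates in one transmission, together with receiver noise. Each device has limited power, so it must scale its gradient before sending it. The conservative choice divides the gradient by the largest norm it can have, which wastes power near a minimizer. Fan, An, Zuo and Hu [1] instead divide each gradient by its current norm. They analyze this scheme under a *limited bias* assumption: every local gradient lies within an angle $\theta<\pi/2$ of the global gradient.

Normalization changes the contest between signal and noise. An ordinary noisy gradient method is held near a minimizer by the depth of the well. The scheme of [1] cannot sense depth, since multiplying the losses by a positive constant changes no transmitted signal. It pulls with nearly full force everywhere. However, in an ill-conditioned well this force may be almost perpendicular to the direction of the minimizer, and with bias it may even point away from it.

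This raises a question: *how firmly does the aggregation of normalized gradients hold a trained model against channel noise?* We answer it by finding the best and worst exponential rates of the escape time.

### A. Related Works

Analyses of over-the-air FL usually bound the mean optimality gap or gradient norm [1]–[3]. Private optimization also adds noise after normalization, and its guarantees are of the same kind [4]. Such bounds do not determine the frequency of rare, large excursions. For normalized SGD with noise added *before* normalization, [5] studies the error floor by applying Hajek's drift theorem [6] to the distance from the minimizer.

Escape times under small noise are the subject of Freidlin–Wentzell theory [7], which has been developed for SGD in [8]. For Langevin dynamics the rate is the depth of the well, and recent work refines the prefactor [9]. The normalized field is generally not a gradient, so this theory yields a variational problem without evaluating it. Our Lemma 2 is a version of that classical reduction, and the use of Hamilton–Jacobi subsolutions in it is also classical [10]. We include a proof because our drift is discontinuous at the minimizer. Taking the square root of the optimality gap as the subsolution gives only $B\ge 2\cos\theta/\sqrt\kappa$ (Remark 2). We know of no earlier bound with a better order in $\kappa$.

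Limited bias is closely related to the relative error model for gradient descent, whose worst-case gradient norms are studied in [11]. A factor $\sqrt{\ln\kappa}$ appears in the path length bounds of [12] for noiseless descent on quadratics. Our Lyapunov function is modeled on the Agmon metric $\|\nabla F\|\,\|dw\|$ of semiclassical analysis [13]. The angle estimate that we prove for other weights appears to be new.

### B. Contributions and Outline

- **A ceiling set by width alone:** For arbitrary losses, the escape time from a convex region is bounded in terms of its inradius. This gives $B\le2$, which is attained.
- **The sharp constant without bias:** For $\theta=0$, the worst value of $B$ is $(1+o(1))\sqrt{8/\ln\kappa}$.
- **The sharp order with bias:** For every $\theta\in(0,\pi/2)$, the worst value of $B$ is of order $\kappa^{-\sin^2(\theta/2)}$. For the angle $\pi/3$ used in the experiments of [1], this is $\kappa^{-1/4}$.
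- **A sharp step length rule:** We find the largest step length that keeps the model within distance $r$ throughout $T$ rounds, and we quantify the gain over conservative scaling.

Section II sets up the model. Section III contains the escape time results, Section IV applies them to the choice of parameters, and Section V concludes. Proofs are in the appendices. No experiments are reported.

## II. System Model

There are $K$ devices. Device $k$ holds $D_k$ samples and has a continuously differentiable loss $F_k:\mathbb R^N\to\mathbb R$. The global loss is $F=\sum_k D_kF_k/\sum_kD_k$. A round of the scheme of [1], with constant learning rate $\eta$, has three steps.

- **Step 1 (Local Update):** Device $k$ computes $x_k(w)=\nabla F_k(w)/\|\nabla F_k(w)\|$ at the current model $w$. We put $x_k=0$ if the gradient vanishes.
- **Step 2 (Aggregation):** The server obtains $y=a\big(\sum_kh_kb_kx_k(w)+z\big)$. Here $h_k>0$ is the channel coefficient, $b_k\in[0,b_k^{\max}]$ and $a>0$ are amplification factors, and $z\sim\mathcal N(0,\sigma^2I)$ is independent across rounds, with $\sigma>0$.
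- **Step 3 (Broadcast):** The server sends out $w-\eta y$.

Define
$$
\Lambda=\sum_kh_kb_k>0,\qquad \epsilon=\eta a\Lambda,\qquad \nu=\frac\sigma\Lambda,\qquad v(w)=\sum_k\frac{h_kb_k}{\Lambda}\,x_k(w).
$$
Then $\|v\|\le1$, and the iteration is
$$
w^{(t+1)}=w^{(t)}-\epsilon\big(v(w^{(t)})+\nu\xi^{(t)}\big),\qquad \xi^{(t)}\sim\mathcal N(0,I).\tag{1}
$$

We study a well of radius $r$ around a local minimizer, which we place at the origin.

**Assumption 1 (Smooth and Strongly Convex Well).** We have $\nabla F(0)=0$. On an open ball centered at $0$ with radius greater than $r$, the loss $F$ is $L$-smooth and $M$-strongly convex, where $L/M\le\kappa$.

**Assumption 2 (Limited Bias).** For $0<\|w\|\le r$, every $\nabla F_k(w)$ is nonzero and makes an angle of at most $\theta$ with $\nabla F(w)$, where $0\le\theta<\pi/2$.

As in [1], the local losses need not be convex. The two assumptions imply that on $\{0<\|w\|\le r\}$,
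$$
v\text{ is continuous},\qquad \|v\|\le1,\qquad \langle v,\nabla F\rangle>0.\tag{2}
$$

For $w^{(0)}=0$, the *escape time* is $T_r=\min\{t:\|w^{(t)}\|\ge r\}$. Limits as $\epsilon\to0$ are taken with $v$, $r$ and $\nu$ fixed. We write $f\asymp g$ when $f/g$ lies between two positive constants depending only on $\theta$, and $f\sim g$ when $f/g\to1$.

## III. Escape Time Analysis

### A. Case I: With Arbitrary Loss Functions

The first bound uses neither assumption.

**Lemma 1.** *Let $\Omega$ be an open convex set that contains no ball of radius greater than $\rho$, and let $n=\lceil\rho/\epsilon\rceil$. From any starting point, the time $T_\Omega$ at which (1) leaves $\Omega$ satisfies*
$$
\mathbb E\,T_\Omega\le\frac{n}{\mathbb P\big(\mathcal N(0,1)\ge2\sqrt n/\nu\big)}=\exp\Big(\frac{2\rho+o(1)}{\epsilon\nu^2}\Big).
$$

*Proof:* See Appendix A. ∎

**Remark 1.** No amount of depth compensates for a narrow well. The bound applies even if $\Omega$ contains the global minimizer.

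### B. Case II: With Smoothness and Strong Convexity in the Well

We first reduce the escape time to a deterministic quantity. The *action* of a piecewise linear path $\gamma$, parametrized by time, is
$$
\mathcal A(\gamma)=\frac12\int\|\dot\gamma(s)+v(\gamma(s))\|^2\,ds .
$$
It measures the noise energy needed to drive the model along $\gamma$. A segment traversed at unit speed has action at most twice its length.

Let $Q^*$ be the infimum of $\mathcal A$ over paths in the closed ball from $0$ to the sphere $\|w\|=r$. The *escape exponent* is
$$
B=Q^*/r .
$$

To bound $Q^*$ from below, put
$$
\mathcal H(w,p)=\tfrac12\|p\|^2-\langle p,v(w)\rangle .
$$
Call a level $Q_0\ge0$ *certified* if, for every $\delta>0$, some 2-Lipschitz function $U:\mathbb R^N\to\mathbb R$ satisfies
$$
U(0)=0,\qquad U=Q_0\ \text{ on }\{\|w\|\ge r\},\qquad \mathcal H(w,\nabla U(w))\le\delta\ \text{ a.e. on }\{\delta\le\|w\|\le r\}.\tag{3}
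$$

**Lemma 2.** *Let Assumption 1 hold, and let $v$ be any field satisfying (2). As $\epsilon\to0$,*
$$
\epsilon\nu^2\ln\mathbb E\,T_r\to Br,\qquad\text{and}\qquad \epsilon\nu^2\ln T_r\to Br\ \text{ in probability}.
$$
*Moreover, $Q^*$ is the largest certified level.*

*Proof:* See Appendix B. ∎

**Remark 2.** A radial path shows that $B\le2$. Equality holds when every $F_k$ is $\|w\|^2$, as $U=2\min(\|w\|,r)$ shows. If $F$ is smooth and strongly convex on all of $\mathbb R^N$, then truncating $2\cos\theta\sqrt{2(F-F(0))/L}$ certifies $B\ge2\cos\theta/\sqrt\kappa$.

To improve on this, consider the distance to the minimizer in the metric $\|\nabla F\|^q\|dw\|$. For $q=0$ it is the Euclidean distance, whose gradient may be nearly orthogonal to $\nabla F$. For $q=1$ it is $F-F(0)$, which is very small along flat directions. For intermediate $q$, convexity keeps the cosine of the angle between a shortest curve and $\nabla F$ at least $2\sqrt q/(1+q)$, whatever the condition number. The sharp bound comes from letting $q$ vary with the gradient norm, as follows.

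Put $\beta_0=(\pi/2-\theta)/3$. For $0\le\beta\le\beta_0$ define
$$
m(\beta)=\sin(\theta+\beta),\qquad \alpha(\beta)=\frac{\sin(\theta+2\beta)}{\cos\beta},\qquad q(\beta)=\Big(\frac{m}{1+\sqrt{1-\alpha m}}\Big)^2 .
$$
On this interval $\alpha\le1$ and $m<1$. Hence $q$ is smooth, it is positive for $\beta>0$, and
$$
m+\alpha q=2\sqrt q.\tag{4}
$$
Define an increasing function $W:(0,1]\to(0,1]$ and its integral $\Psi$ by
$$
W\Big(\exp\Big(-\int_\beta^{\beta_0}\frac{\cot s}{q(s)}\,ds\Big)\Big)=2\sin\beta,\qquad \Psi(\mu)=\int_0^\mu W(s)\,ds.\tag{5}
$$

**Lemma 3.** *Let $\mu_\kappa\in(0,1]$ solve $\Psi(\mu_\kappa)=\Psi(1)/\kappa$. Under Assumptions 1 and 2,*
$$
B\ge\Psi(\mu_\kappa)/\mu_\kappa .
$$
*For $\theta=0$, the right side is $(1+o(1))\sqrt{8/\ln\kappa}$ as $\kappa\to\infty$. For $\theta>0$, it is $\asymp\kappa^{-\sin^2(\theta/2)}$.*

*Proof:* See Appendix C. ∎

**Lemma 4.** *For every $\theta\in[0,\pi/2)$ and all large $\kappa$, there is a system satisfying Assumptions 1 and 2 with*
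$$
B\le(1+o(1))\sqrt{8/\ln\kappa}\quad\text{if }\theta=0,\qquad B\le C_\theta\,\kappa^{-\sin^2(\theta/2)}\quad\text{if }\theta>0 .
$$
*Its global loss is a separable Huber loss with a ridge penalty, in dimension $O(\kappa)$. All its devices have equal data sizes $D_k$ and equal received amplitudes $h_kb_k$.*

*Proof:* See Appendix D. ∎

Let $B^*(\kappa,\theta)$ be the infimum of $B$ over all systems that satisfy Assumptions 1 and 2, with any $N$, $K$, $r$ and channel coefficients. Lemmas 3 and 4, together with $B\le2$ for bounded $\kappa$, give the main result.

**Theorem 1.** *As $\kappa\to\infty$,*
$$
B^*(\kappa,0)\sim\sqrt{\frac{8}{\ln\kappa}}.
$$
*For each $\theta\in(0,\pi/2)$ and all $\kappa\ge1$,*
$$
B^*(\kappa,\theta)\asymp\kappa^{-\sin^2(\theta/2)} .
$$

**Remark 3.** The theorem has three consequences.

- Without bias, conditioning has little effect on the escape exponent. The stiffest direction may have $\kappa$ times the curvature of the flattest, yet $B$ is within a factor $(1+o(1))\sqrt{(\ln\kappa)/2}$ of its value for a round well.
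- Any fixed positive bias makes the worst-case dependence polynomial. The power $\sin^2(\theta/2)$ is always smaller than the power $1/2$ in Remark 2, and approaches it as $\theta\to\pi/2$.
- The assumptions are local, so the theorem applies to wells of a non-convex loss. By Lemma 1, a well of radius $r$ holds the model exponentially longer than any convex region of inradius less than $B^*r/2$, regardless of which contains the lower loss.

## IV. Selection of System Parameters

### A. Step Length and Transmit Power

Suppose that the model must stay within distance $r$ of the minimizer throughout $T$ rounds. Choose $\eta a$ so that
$$
\epsilon=\frac{c\,r\Lambda^2}{\sigma^2\ln T}
$$
for a constant $c>0$. By Lemma 2, $\ln T_r/\ln T\to B/c$ in probability as $T\to\infty$. This gives a sharp threshold.

- If $c<B^*(\kappa,\theta)$, then $\mathbb P(T_r>T)\to1$ for every admissible system.
- If $c>B^*(\kappa,\theta)$, then $\mathbb P(T_r>T)\to0$ for some admissible system.

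The guaranteed step length depends on the transmit factors only through $\Lambda$. It is therefore maximized by $b_k=b_k^{\max}$ for every $k$.

### B. Comparison With Conservative Scaling

Suppose instead that device $k$ sends $\nabla F_k/G$, where $G$ bounds all local gradient norms on the ball. Give this scheme ideal weights $h_kb_k\propto D_k$, so that $v=\nabla F/G$. This field satisfies (2), so Lemma 2 applies.

Let $F$ be quadratic with extreme eigenvalues $M$ and $L=\kappa M$, as in ridge regression. Then $G\ge Lr$. Moving along the flattest eigenvector at speed $Mr/G$ has action at most $2Mr^2/G$. Hence $B\le2/\kappa$.

**Remark 4.** On the same quadratic loss and with the same $\eta$, $a$ and $b_k$, normalization increases the *logarithm* of the escape time by a large factor. This factor is of order at least $\kappa/\sqrt{\ln\kappa}$ when $\theta=0$, and at least $\kappa^{\cos^2(\theta/2)}$ when $\theta>0$.

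## V. Conclusion

With normalized gradients, the resistance of a trained model to channel noise is governed by the width of its well. The escape exponent is at most 2. Its worst value is asymptotic to $\sqrt{8/\ln\kappa}$ without bias, and has order $\kappa^{-\sin^2(\theta/2)}$ under bias $\theta$.

These results concern the limit of small step length. For $\theta>0$ we do not determine the leading constant. The extremal examples in that case use non-convex local losses with uncontrolled smoothness constants, as the model of [1] permits. Whether convex local losses admit a better order remains open.

## Appendix A: Proof of Lemma 1

Every $w\in\Omega$ is within distance $\rho$ of a boundary point. A supporting hyperplane at that point gives a unit vector $e$ with $\langle e,w'-w\rangle<\rho$ for all $w'\in\Omega$.

Start (1) at $w$. Since $\|v\|\le1$,
$$
\langle e,w^{(n)}-w\rangle\ge-\epsilon n-\epsilon\nu\sum_{t<n}\langle e,\xi^{(t)}\rangle .
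$$
With probability $p=\mathbb P(\mathcal N(0,1)\ge2\sqrt n/\nu)$, the right side is at least $\epsilon n\ge\rho$, and then $w^{(n)}\notin\Omega$. Applying this to successive blocks of $n$ rounds gives $\mathbb E\,T_\Omega\le n/p$. Finally, $\ln(1/p)\sim2n/\nu^2$. ∎

## Appendix B: Proof of Lemma 2

Set $v=0$ outside the closed ball, which does not change $T_r$. Let $Y\ge0$ be a compactly supported function with Lipschitz gradient that equals $F-F(0)$ near the closed ball.

For $0<\rho<r$, write $\mathcal R_\rho=\{\rho\le\|w\|\le r\}$. By (2), there is $c_\rho>0$ such that $\langle v,\nabla Y\rangle\ge c_\rho$ on $\mathcal R_\rho$. Constants $C$ below do not depend on $\epsilon$.

**1) A certified level delays escape.** Let $Q_0$ be certified, and fix $\rho$ and $\lambda\in(0,1)$. For small $c>0$, we have $cY\le\rho$ everywhere and $\mathcal H(w,c\nabla Y)\le-cc_\rho/2$ on $\mathcal R_\rho$.

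Take $U$ from (3) with $\delta<\rho/2$, and let $U_\delta$ be its mollification at radius $\delta$. The function $\mathcal H$ is convex in $p$, and $\nabla U=0$ outside the ball. By Jensen's inequality,
$$
\mathcal H(w,\nabla U_\delta(w))\le\delta+2\,\mathrm{osc}(\delta)\qquad\text{on }\mathcal R_\rho,
$$
where $\mathrm{osc}$ is the modulus of continuity of $v$ on $\mathcal R_{\rho/2}$. For small $\delta$, the function $Z=(1-\lambda)U_\delta+\lambda cY$ therefore satisfies
$$
\sup_{\mathcal R_\rho}\mathcal H(w,\nabla Z)<0,\qquad Z\le4\rho\ \text{ for }\|w\|\le\rho,\qquad Z\ge(1-\lambda)Q_0-\rho\ \text{ for }\|w\|\ge r .
$$

Put $X_t=\exp\big(Z(w^{(t)})/(\epsilon\nu^2)\big)$. The gradient of $Z$ is bounded and Lipschitz. Hence $X_{t+1}/X_t\le\exp(C(1+\|\xi^{(t)}\|))$, and Taylor's formula with dominated convergence gives
$$
\mathbb E\big[X_{t+1}/X_t\mid w^{(t)}=w\big]\longrightarrow\exp\big(\mathcal H(w,\nabla Z(w))/\nu^2\big)
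$$
uniformly in $w$ as $\epsilon\to0$.

For small $\epsilon$, this expectation is at most 1 on $\mathcal R_\rho$ and at most $C$ elsewhere. So, before escape, $X_t$ grows in conditional expectation by at most $Ce^{4\rho/(\epsilon\nu^2)}$ per round. Markov's inequality for $X_{T\wedge T_r}$ gives
$$
\mathbb P(T_r\le T)\le(1+CT)\exp\Big(-\frac{(1-\lambda)Q_0-5\rho}{\epsilon\nu^2}\Big).
$$
Since $\rho$ and $\lambda$ are arbitrary,
$$
\mathbb P\big(\epsilon\nu^2\ln T_r\le Q'\big)\to0\qquad\text{for every }Q'<Q_0.\tag{6}
$$

**2) A path of small action hastens escape.** Let $\gamma$, defined on $[0,S]$, be a path from $0$ to the sphere. Trimming it does not increase its action, so assume that $0<\|\gamma(s)\|<r$ for $0<s<S$. Prolong it radially at unit speed for a time $3\rho$. Put
$$
n=\lfloor(S+3\rho)/\epsilon\rfloor,\qquad d_t=\big(\gamma((t+1)\epsilon)-\gamma(t\epsilon)\big)/\epsilon .
$$

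Start from any $w^{(0)}$ with $\|w^{(0)}\|<\rho$. Let $\tilde{\mathbb P}$ be the law of the first $n$ steps of
$$
w^{(t+1)}=w^{(t)}+\epsilon d_t-\epsilon\nu\xi^{(t)}.
$$
Let $E$ be the event that $\|w^{(t)}-\gamma(t\epsilon)\|\le2\rho$ for all $t\le n$. Doob's inequality gives $\tilde{\mathbb P}(E)\to1$, uniformly in the starting point. For $\epsilon\le\rho$, the event $E$ implies escape.

The relative entropy of $\tilde{\mathbb P}$ with respect to the law $\mathbb P$ of (1) is
$$
\mathrm{KL}=\frac1{2\nu^2}\,\tilde{\mathbb E}\sum_{t<n}\|d_t+v(w^{(t)})\|^2 .
$$
The summands are bounded. Thus, uniformly in the starting point,
$$
\limsup_{\epsilon\to0}\ \epsilon\nu^2\,\mathrm{KL}\le\mathcal A_\rho:=\frac12\int_0^{S+3\rho}\sup_{\|y\|\le3\rho}\|\dot\gamma+v(\gamma+y)\|^2\,ds .
$$
Dominated convergence gives $\mathcal A_\rho\to\mathcal A(\gamma)$ as $\rho\to0$. The entropy inequality $\tilde{\mathbb P}(E)\ln(1/\mathbb P(E))\le\mathrm{KL}+\ln2$ now yields
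$$
\mathbb P(E)\ge\exp\big(-(\mathcal A_\rho+o(1))/(\epsilon\nu^2)\big).
$$

On $\mathcal R_\rho$, one round decreases $Y$ in expectation by at least $\epsilon c_\rho-C\epsilon^2$. So the mean time needed to leave $\mathcal R_\rho$ is at most $C/\epsilon$. Alternate between waiting for this and making an attempt of $n$ rounds. The strong Markov property gives
$$
\mathbb E\,T_r\le(C/\epsilon)\exp\big((\mathcal A_\rho+o(1))/(\epsilon\nu^2)\big).
$$
Letting $\rho\to0$ and optimizing over $\gamma$, we obtain
$$
\limsup_{\epsilon\to0}\ \epsilon\nu^2\ln\mathbb E\,T_r\le Q^*.\tag{7}
$$

**3) The level $Q^*$ is certified.** Let $Q(w)$ be the infimum of the action over paths in the closed ball from $0$ to $w$. This function is 2-Lipschitz. Let $w\neq0$ be an interior point at which it is differentiable. Appending a short segment with velocity $d$ shows that
$$
\langle\nabla Q(w),d\rangle\le\tfrac12\|d+v(w)\|^2\qquad\text{for all }d.
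$$
The choice $d=\nabla Q-v$ gives $\mathcal H(w,\nabla Q)\le0$. Hence $U=\min(Q,Q^*)$, extended by $Q^*$ outside the ball, satisfies (3).

By (6) and (7), no certified level exceeds $Q^*$. Both limits follow from (6) with $Q_0=Q^*$, together with (7) and Markov's inequality. ∎

## Appendix C: Proof of Lemma 3

Increase $L$ if necessary so that $L=\kappa M$. Put
$$
\Gamma=\frac{Mr}{\mu_\kappa},\qquad Q_1=\frac{r\,\Psi(\mu_\kappa)}{\mu_\kappa}=\frac\Gamma M\Psi(\mu_\kappa)=\frac\Gamma L\Psi(1).
$$
Fix $\rho\in(0,Q_1)$. Since $W\le1$, we have $\rho<r$ and $L\rho<\Gamma$. We show that $Q_0=Q_1-\rho$ is certified. The bound then follows from Lemma 2 by letting $\rho\to0$.

**1) The Lyapunov function.** Fix $\delta>0$. Mollify $F$ and subtract a linear function, to obtain a $C^\infty$ function $\tilde F$ near the closed ball with
$$
\nabla\tilde F(0)=0,\qquad MI\preceq\nabla^2\tilde F\preceq LI.
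$$
Take the mollification so fine that the angle between $\nabla\tilde F$ and $\nabla F$ is at most $\delta$ on $\{\delta\le\|w\|\le r\}$. Write
$$
g=\nabla\tilde F,\qquad u=g/\|g\|,\qquad H=\nabla^2\tilde F .
$$

Extend $W$ by $W(0)=0$ and $W(\mu)=W(1)$ for $\mu>1$. Define the weight
$$
\omega(w)=W(\|g(w)\|/\Gamma).
$$
Let $\mathcal S$ be the part of the ball on which $\tilde F\le\tilde F(0)+M\rho^2/2$. It is a compact convex neighborhood of $0$ with smooth boundary, contained in $\{\|w\|\le\rho\}$.

Let $V(w)$ be the least weighted length $\int\omega\,ds$ of a curve in the closed ball from $\mathcal S$ to $w$, where $s$ is Euclidean arc length. The weight is continuous and bounded away from zero outside $\mathcal S$, so shortest curves exist. The function $V$ is 1-Lipschitz.

Since $\|g(w)\|\ge M\|w\|$, a curve from $\mathcal S$ to the sphere has weighted length at least
$$
\int_\rho^rW(Ms/\Gamma)\,ds\ge Q_1-\rho=Q_0 .
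$$
Since $\|g\|$ is $L$-Lipschitz and at most $L\rho$ on $\mathcal S$, a curve from $\mathcal S$ to $\{\|g\|\ge\Gamma\}$ has weighted length at least
$$
\frac1L\int_{L\rho}^{\Gamma}W(s/\Gamma)\,ds\ge Q_1-\rho=Q_0 .
$$
Define $U=\min(V,Q_0)$ in the ball and $U=Q_0$ outside it. This function is 1-Lipschitz and satisfies the first two conditions of (3).

**2) Shortest curves stay aligned with the gradient.** Suppose that $0<V(w)<Q_0$, and take a shortest curve that leaves $\mathcal S$ and ends at $w$. By the two bounds above, it stays in the open ball and in the region $0<\|g\|<\Gamma$. The weight is smooth and positive there.

By the first variation formula, the curve is a smooth geodesic and leaves $\partial\mathcal S$ orthogonally. Its Euclidean unit tangent $\tau$ thus starts at $\tau=u$ and obeys
$$
\frac d{ds}(\omega\tau)=\nabla\omega .
$$

Write $\omega=2\sin\beta$, and evaluate $m$, $\alpha$ and $q$ at this $\beta$. By (5), $d\ln\omega=q\,d\ln\|g\|$. Also $\nabla\ln\|g\|=Hu/\|g\|$. With dots denoting derivatives in $s$, it follows that
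$$
\begin{aligned}
\|g\|\,\dot\tau&=q\,\big(Hu-\langle\tau,Hu\rangle\tau\big),\\
\|g\|\,\dot u&=H\tau-\langle\tau,Hu\rangle u,\\
\|g\|\,\dot m&=q\tan\beta\cos(\theta+\beta)\,\langle\tau,Hu\rangle=q(\alpha-m)\langle\tau,Hu\rangle .
\end{aligned}
$$
Put $D=\langle\tau,u\rangle-m$. These equations and (4) give
$$
\begin{aligned}
\|g\|\,\dot D
&=q\langle u,Hu\rangle+\langle\tau,H\tau\rangle-\big(m+\alpha q+(1+q)D\big)\langle\tau,Hu\rangle\\
&=\big\langle\tau-\sqrt q\,u,\ H(\tau-\sqrt q\,u)\big\rangle-(1+q)\langle\tau,Hu\rangle\,D .
\end{aligned}\tag{8}
$$
The first term on the last line is nonnegative because $H\succeq0$. So $\dot D\ge-k(s)D$ for a continuous function $k$. Initially $D=1-m>0$, and therefore $D>0$ along the whole curve. In particular,
$$
\angle(\tau,u)\le\frac\pi2-\theta-\beta.\tag{9}
$$

**3) Verification of (3).** Let $U$ be differentiable at $w$, where $\delta\le\|w\|<r$. If $U(w)$ equals $0$ or $Q_0$, then $U$ has an extremum at $w$. Its gradient vanishes, and $\mathcal H=0$.

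Otherwise, short segments from $w$ show that $\|\nabla U(w)\|\le\omega(w)$. The derivative of $U$ along a shortest curve arriving at $w$ equals $\omega(w)$. Hence $\nabla U(w)=\omega\tau$.

By Assumption 2 and (9), each $x_k(w)$ makes an angle of at most $\pi/2-\beta+\delta$ with $\tau$. Therefore $\langle\tau,v\rangle\ge\sin\beta-\delta$, and
$$
\mathcal H(w,\nabla U)=\omega\big(\sin\beta-\langle\tau,v\rangle\big)\le\delta .
$$
Thus $Q_0$ is certified.

**4) Asymptotics.** Let $\theta>0$ and $q_0=q(0)=\tan^2(\theta/2)$. Then $\cot s/q(s)=1/(q_0s)+O(1)$, so (5) gives $W(\mu)\asymp\mu^{q_0}$ and $\Psi(\mu)\asymp\mu^{1+q_0}$. Hence
$$
\frac{\Psi(\mu_\kappa)}{\mu_\kappa}\asymp\kappa^{-q_0/(1+q_0)}=\kappa^{-\sin^2(\theta/2)}.
$$

Let $\theta=0$. Then $q(s)\sim s^2/4$, and the integral in (5) is asymptotic to $2/\beta^2$. So $W(\mu)\sim\sqrt{8/\ln(1/\mu)}$ as $\mu\to0$. By dominated convergence,
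$$
\frac{\Psi(\mu)}{\mu W(\mu)}=\int_0^1\frac{W(s\mu)}{W(\mu)}\,ds\to1 .
$$
It follows that $\ln(1/\mu_\kappa)\sim\ln\kappa$ and $\Psi(\mu_\kappa)/\mu_\kappa\sim\sqrt{8/\ln\kappa}$. ∎

## Appendix D: Proof of Lemma 4

We construct a path that climbs a short distance in steep directions and then slides through progressively flatter ones. During the slide it stays close to the drift, which costs little action, while its distance from the minimizer grows.

**1) The global loss.** Let $N=n+1$. Put $s_i=\sqrt{i^{-2}-(i+1)^{-2}}$ for $i<n$, and $s_n=1/n$. Let $\phi_s$ be the Huber function, equal to $t^2/2$ for $|t|\le s$ and to $s|t|-s^2/2$ otherwise. Define
$$
F(w)=\sum_{i=1}^n\phi_{s_i}(w_i)+\frac M2\|w\|^2 ,
$$
where $M$ is chosen below. This loss has minimizer $0$ and condition number at most $1+1/M$.

Let $e_i$ be the coordinate vectors, and put $g_j=\sum_{i=j}^ns_ie_i$. Then $\|g_j\|=1/j$, so $u_j=jg_j$ is a unit vector. Let $\mathcal C_j$ be the cone of nonnegative vectors whose first $j-1$ coordinates vanish. Then
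$$
\nabla F(w)=g_j+Mw\qquad\text{for }w\in g_j+\mathcal C_j.\tag{10}
$$

**2) The path.** Take angles $0<\varphi_j\le\psi_j<\pi/2$, with $\varphi_j$ nonincreasing in $j$. For $j<n$, define $\varphi_j^-\in(0,\varphi_j)$ by
$$
\sin\varphi_j^-=\frac j{j+1}\sin\varphi_{j+1}.
$$

We construct unit vectors $\hat y_j\in\mathcal C_j$ with $\langle\hat y_j,u_j\rangle=\sin\varphi_j$, working backwards from $\hat y_n=\sin\varphi_n\,e_n+\cos\varphi_n\,e_{n+1}$. Given $\hat y_{j+1}$, we have
$$
\langle\hat y_{j+1},u_j\rangle=j\langle\hat y_{j+1},g_{j+1}\rangle=\sin\varphi_j^- .
$$
So $\hat y_{j+1}=\cos\varphi_j^-\,p_j+\sin\varphi_j^-\,u_j$ for a unit vector $p_j\perp u_j$. Set
$$
\hat y_j=\cos\varphi_j\,p_j+\sin\varphi_j\,u_j .
$$
This is a nonnegative combination of $\hat y_{j+1}$ and $u_j$, so it lies in $\mathcal C_j$.

Define increasing radii by $r_1=1$ and
$$
\ln\frac{r_{j+1}}{r_j}=\ln\frac{\cos(\psi_j-\varphi_j)}{\cos(\psi_j-\varphi_j^-)}=\int_{\varphi_j^-}^{\varphi_j}\tan(\psi_j-t)\,dt,\tag{11}
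$$
and put $y_j=r_j\hat y_j$. By (11), $y_{j+1}-y_j$ is orthogonal to $\cos\psi_j\,p_j+\sin\psi_j\,u_j$. It follows that $y_{j+1}-y_j=\ell_jd_j$, where
$$
d_j=\sin\psi_j\,p_j-\cos\psi_j\,u_j,\qquad \ell_j=\frac{r_j\sin(\varphi_j-\varphi_j^-)}{\cos(\psi_j-\varphi_j^-)}.\tag{12}
$$

The *main segments* are
$$
\Sigma_j=[\,y_j+g_j,\ y_{j+1}+g_j\,],\qquad 1\le j<n.
$$
They are pairwise disjoint, because the first nonzero coordinate on $\Sigma_j$ is the $j$th. Join $0$ to the start of $\Sigma_1$, and join the end of each main segment to the start of the next. Traverse the resulting path at unit speed.

The joining segments have total length at most
$$
2+\sum_{j<n}s_j\le2+\sqrt2\sum_{j\ge1}j^{-3/2}<6,
$$
so their action is at most 12. The endpoint $y_n+g_{n-1}$ has norm at least $r_n$. We take $r=r_n$ and stop the path when it first meets the sphere.

On $\Sigma_j$, formula (10) applies and $\|w\|\le2r_n$. If $2Mr_nn<1$, the angle between $\nabla F$ and $u_j$ is at most $\arcsin(2Mr_nj)\le4Mr_nj$. Therefore
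$$
\angle(-d_j,\nabla F)\le\psi_j+4Mr_nj\qquad\text{on }\Sigma_j.\tag{13}
$$
The radii do not depend on $M$, and both choices of $M$ below satisfy $2Mr_nn<1$.

**3) The case $\theta=0$.** Give every device the loss $F$. Choose
$$
\lambda_j=2\ln j+16,\qquad \sin\varphi_j=\lambda_j^{-1/2},\qquad \psi_j=4\varphi_j,\qquad M=\frac1{nr_n\lambda_n}.
$$
Then $\psi_j\le4\arcsin(1/4)<\pi/2$. Taylor expansion gives, for $t\in[\varphi_j^-,\varphi_j]$,
$$
\varphi_j-\varphi_j^-=\frac{1+O(1/\lambda_j)}{j\sqrt{\lambda_j}},\qquad \tan(\psi_j-t)=\frac{3+O(1/\lambda_j)}{\sqrt{\lambda_j}} .
$$
By (11),
$$
\ln\frac{r_{j+1}}{r_j}=\frac32\ln\frac{\lambda_{j+1}}{\lambda_j}+O\Big(\frac1{j\lambda_j^2}\Big).
$$
The errors are summable, and $r_j$ does not depend on $n$. Hence $r_j\sim c\lambda_j^{3/2}$ for a constant $c>0$. By (12), $\ell_j\sim c\lambda_j/j$.

Here $v=\nabla F/\|\nabla F\|$. By (13), the action on $\Sigma_j$ is at most
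$$
\frac{\ell_j}2\Big(\psi_j+\frac4{\lambda_j}\Big)^2\sim\frac{8c}j .
$$
Summing over $j$ and dividing by $r_n$ gives
$$
B\le\frac{12+(8c+o(1))\ln n}{(c+o(1))(2\ln n)^{3/2}}=(1+o(1))\sqrt{\frac8{\ln n}} .
$$
The condition number is $O(n\ln^{5/2}n)$. For large $\kappa$, the choice $n=\lfloor\kappa/\ln^3\kappa\rfloor$ proves the first claim.

**4) The case $\theta>0$.** Put $q_0=\tan^2(\theta/2)$, and choose
$$
\varphi_j=\frac\theta2,\qquad \psi_j=\theta\Big(1-\frac j{2n}\Big),\qquad M=\frac\theta{16\,nr_n}.
$$
Now $\varphi_j-\varphi_j^-=\tan(\theta/2)/j+O(j^{-2})$. The integrand in (11) is $\tan(\theta/2)+O(j/n+1/j)$. Therefore
$$
\ln\frac{r_{j+1}}{r_j}=\frac{q_0}j+O\Big(\frac1n+\frac1{j^2}\Big),
$$
which gives
$$
r_n\asymp n^{q_0},\qquad 1+1/M\asymp n^{1+q_0}.\tag{14}
$$
By (13), the angle between $-d_j$ and $\nabla F$ on $\Sigma_j$ is at most $\theta(1-j/(4n))$, which is strictly less than $\theta$. It remains to construct local losses that use this bias to carry the model along the main segments.

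Let $\pi_j$ be the orthogonal projection onto the line containing $\Sigma_j$, and put $P_j=I-d_jd_j^{\mathsf T}$. Choose two kinds of smooth cutoff with values in $[0,1]$.

- The function $\chi_j$ is defined on that line and supported in the relative interior of $\Sigma_j$. It equals 1 on $\Sigma_j$ except on a set of length at most $1/(4n)$.
- The function $\zeta$ is defined on $[0,\infty)$. It equals 1 near $0$, vanishes on $[\delta,\infty)$, and satisfies $|t\zeta'(t)|\le\delta$. It exists for every $\delta>0$ because $\int_0^\delta dt/t=\infty$.

Define
$$
\Phi_j(w)=-\chi_j(\pi_jw)\,\zeta(\|w-\pi_jw\|)\,\big\langle\nabla F(\pi_jw),\,w-\pi_jw\big\rangle .
$$
This function is smooth, since $\nabla F$ is affine on $\Sigma_j$. With $n$ and the $\chi_j$ fixed, differentiation gives, on its support,
$$
\nabla\Phi_j(w)=-\chi_j\zeta\,P_j\nabla F(w)+O(\delta).
$$
The error term vanishes on $\Sigma_j$.

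On the compact set $\Sigma_j$ we have the strict inequality $\|P_j\nabla F\|<\sin\theta\,\|\nabla F\|$. So, for small $\delta$, the supports of the $\Phi_j$ are disjoint, and $\Phi=\sum_j\Phi_j$ satisfies
$$
\|\nabla\Phi\|\le\sin\theta\,\|\nabla F\|\qquad\text{on }\mathbb R^N.
$$
Away from the origin, both $\nabla(F+\Phi)$ and $\nabla(F-\Phi)$ are therefore nonzero and within angle $\theta$ of $\nabla F$. At points of $\Sigma_j$ where $\chi_j=1$,
$$
\nabla(F+\Phi)=\langle\nabla F,d_j\rangle\,d_j ,
$$
which is a positive multiple of $-d_j$.

Take $K$ devices with equal data sizes and equal received amplitudes, and set
$$
F_k=\frac K{2(K-1)}(F+\Phi)\quad\text{for }k<K,\qquad F_K=\frac K2(F-\Phi).
$$
Their average is $F$, and Assumption 2 holds. At points of $\Sigma_j$ where $\chi_j=1$, we have $\|d_j+v\|\le2/K$. The action of all main segments is thus at most
$$
\frac12+\frac2{K^2}\sum_j\ell_j ,
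$$
which is at most 1 for large $K$.

The whole path has action at most 13, so $B\le13/r_n$. Choose $n=\lfloor c_\theta\kappa^{1/(1+q_0)}\rfloor$ with $c_\theta>0$ small. By (14), the condition number is at most $\kappa$, and
$$
B\le C_\theta\,\kappa^{-q_0/(1+q_0)}=C_\theta\,\kappa^{-\sin^2(\theta/2)}.\qquad\blacksquare
$$
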